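# Minimax Transferability with Responsive Decision Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a classifier trained before anyone has reacted to it compete with the classifier that is best after people react? Chen, Tang, Zhang and Liu (2023) bounded the excess induced risk of the source-optimal classifier under covariate shift by $2\rho\sqrt{\mathrm{Err}_S(h_T^*)}$. Here $\rho^2$ bounds the variance of the importance weights and $h_T^*$ minimizes the induced risk. This bound does not shrink with more data.

We determine how much of the gap can be removed. Every response model has an *inconsistency* $\kappa\in[0,1]$, which is zero for best-responding subjects with arbitrary costs. Given the weights, $n$ source samples and a class of VC dimension $d$, the minimax excess induced risk is

$$\Theta\Big(\min\Big\{1,\ \min\{\kappa,\rho\}+\sqrt{d/n}+\rho\sqrt{d\ln(en/d)/n}\Big\}\Big).$$

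We also treat strategic subjects whose weights are unknown. Under a margin condition, the gap of the source-optimal classifier falls from order $\rho$ to order $\rho^2$, with a sharp constant. Reaching gap $\alpha$ by experimentation takes $(\rho/\alpha)^{2d-O(1)}$ deployments in the worst case, up to factors depending on $d$.

## 1 Introduction

A lender who publishes a rule $h$ changes the applications it receives. The rule is trained on a source distribution $\mathcal D_S$ and evaluated on a distribution $\mathcal D(h)$ of its own making. Chen et al. (2023) measure its quality by the

$$\text{Induced risk:}\qquad \mathrm{IR}(h):=\mathbb P_{\mathcal D(h)}(h(X)\ne Y).$$

Let $h_S^*$ minimize the source error $\mathrm{Err}_S$ and let $h_T^*$ minimize $\mathrm{IR}$. Their transferability theorem for covariate shift (Theorem 4.2 there) states that

$$\mathrm{IR}(h_S^*)-\mathrm{IR}(h_T^*)\le(\sigma_S+\sigma_T)\sqrt{\mathrm{Err}_S(h_T^*)},\tag{1}$$

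where $\sigma_S^2$ and $\sigma_T^2$ are the variances of the importance weights induced by the two classifiers.

The proof of (1) treats the responses to different classifiers as unrelated. But the same people produce all of them. If a best-responding applicant submits one profile under $h$ and another under $g$, then $h$ and $g$ must disagree on one of the two profiles. This is the weak axiom of revealed preference (Samuelson, 1938). Together with a variance bound, it forces the induced risk to be continuous in the classifier. We show that the extent to which the axiom fails determines the part of (1) that data cannot remove.

### 1.1 Our Contributions

- **Source optimal ⇒ Minimum induced risk.** Under the hypotheses of (1), we find the exact worst-case gap in terms of the two variances and the optimal source error (Theorem 3.1).
- **Source samples ⇒ Minimum induced risk.** Our main result is a learner that needs no deployment and replaces the right side of (1) by $\kappa$ plus a vanishing term (Theorem 4.1). It applies to every VC class and every known response model with finite variances.
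- **Lower bounds for all learners.** Each term of the resulting rate is necessary, including the logarithm (Theorem 4.3).
- **Unknown responses.** For strategic subjects, we prove a second-order bound for $h_S^*$ itself (Corollary 5.2). We also determine the exponent of the deployment complexity up to an additive constant (Theorem 5.3).

### 1.2 Related Work

**Performative prediction.** The closest learning result is due to Kirev et al. (2025), who also use source samples and known weights. They obtain excess risk $O(M\sqrt{d/n})$ when the weights are bounded by $M$ and have the local form $\psi(x,y,h(x))$. Locality fails for typical strategic responses, since the mass arriving at $x$ depends on what $h$ does elsewhere. Local weights have $\kappa=0$, so Theorem 4.1 covers their setting while requiring neither restriction. For bounded weights, Theorem 4.2 improves their factor $M$ to $\sqrt{M\ln(eM)}$.

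Much of the literature assumes continuity of the map $h\mapsto\mathcal D(h)$ (Perdomo et al., 2020; Mofakhami et al., 2023; Rodemann et al., 2026). Jagadeesan et al. (2022) use this assumption to explore by covering. We derive continuity from behavior. Hardt et al. (2022) bound the loss from ignoring responses linearly in the size of the shift, as (1) does.

**Strategic classification.** In the model of Hardt et al. (2016), finite VC dimension does not ensure learnability (Zhang and Conitzer, 2021; Sundaram et al., 2021; Filmus et al., 2026). Positive results in these works use structure in the costs or the class. We allow arbitrary costs and restrict only the variance of the aggregate shift.

**Techniques.** Theorem 3.1 is a short consequence of Cauchy–Schwarz and of the monotone relation between ordinary and reweighted 0–1 risk observed by Hu et al. (2018). Our learner combines empirical covers (Buescher and Kumar, 1996), truncated weights (Ionides, 2008) and pessimism (Swaminathan and Joachims, 2015; Gabbianelli et al., 2024). The deployment lower bound uses strict convexity on a lattice, in the spirit of Behrend (1946).

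## 2 Notation and Formulation

*Proofs are collected in the Appendix.*

Write $Z=(X,Y)$ with $Y\in\{-1,+1\}$, and let $\ell_h(Z)=\mathbb 1[h(X)\ne Y]$. A classifier *accepts* $x$ if it outputs $+1$. Classifiers, including the outputs of learners, belong to a class $\mathcal H$. We assume that $h_S^*$ and $h_T^*$ exist and make the usual measurability assumptions. The letters $c,C$ denote positive absolute constants.

- The importance weight is $\omega_h=d\mathcal D(h)/d\mathcal D_S$, and $\sigma(h)^2=\mathrm{Var}_{\mathcal D_S}(\omega_h)$. We abbreviate $\sigma_S=\sigma(h_S^*)$ and $\sigma_T=\sigma(h_T^*)$.
- The optimal source error is $\varepsilon=\mathrm{Err}_S(h_S^*)$, and $\mathrm{Gap}(h)=\mathrm{IR}(h)-\mathrm{IR}(h_T^*)$.
- The disagreement region is $E_{h,g}=\{(x,y):h(x)\neq g(x)\}$, and $\delta(h,g)=\mathcal D_S(E_{h,g})$.

Covariate shift means that $\omega_h$ depends only on $x$. Our upper bounds allow any joint shift, while all our lower bounds hold under covariate shift. As with (1), the variance bounds are informative only when the variances are finite.

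**Definition 2.1 (Inconsistency).** Let

$$\kappa:=\sup_{h,g\in\mathcal H}\ \inf\ \mathbb P\big(Z_h\ne Z_g,\ Z_h\notin E_{h,g},\ Z_g\notin E_{h,g}\big),$$

where the infimum is over couplings of $Z_h\sim\mathcal D(h)$ and $Z_g\sim\mathcal D(g)$.

Thus $\kappa$ is the fraction of subjects who must switch between two profiles although neither decision changed. It is defined for every response model.

### 2.1 Example Settings

**Rational response.** Each subject has a private feasible set of pairs $z=(x,y)$ and a private strict total order on pairs $(z,\text{decision})$. Facing $h$, the subject takes the feasible $Z_h=(X_h,Y_h)$ for which $(Z_h,h(X_h))$ ranks highest. We assume that this choice exists.

This covers arbitrary individual costs, budgets and random utilities, with fixed tie-breaking. It covers gaming, where all feasible pairs share one label. It also covers improvement under covariate shift: draw an independent uniform $V$, and give $x$ the label $+1$ when $V\le\mathbb P(Y=+1\mid X=x)$.

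**Strategic response.** A rational population is *strategic* if each subject has a starting point $Z\sim\mathcal D_S$ and moves only to overturn a rejection:

$$Z_h\neq Z\ \Longrightarrow\ h(X)=-1\text{ and }h(X_h)=+1.$$

The usual utility $h(x')-\mathrm{cost}(x,x')$ has this property when costs are nonnegative, staying is free and ties favor staying. The weights computed for the example in Section 4.3 of Chen et al. (2023) arise in this way. Each subject at $x$ draws a single alternative uniformly from $[x,x+B]$.

**Proposition 2.2.** *If all but a fraction $\kappa_0$ of the subjects are rational, then $\kappa\le\kappa_0$. If $\omega_h(x,y)=\psi(x,y,h(x))$ for some function $\psi$, then $\kappa=0$.*

## 3 General Bounds

We first settle what the two variances and the optimal source error imply about $h_S^*$.

**Theorem 3.1 (Exact suboptimality of $h_S^*$).** *For every response model,*

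$$\mathrm{Gap}(h_S^*)\le\min\big\{1-\varepsilon,\ \sigma_S\sqrt{\varepsilon(1-\varepsilon)}\big\}+\min\big\{\varepsilon,\ \sigma_T\sqrt{\varepsilon(1-\varepsilon)}\big\}.$$

*For every $\varepsilon\in(0,1)$ and any prescribed upper bounds on $\sigma_S$ and $\sigma_T$, the right side evaluated at those bounds is the supremum of the gap over covariate shift instances.*

Since $\varepsilon\le\mathrm{Err}_S(h_T^*)$, this implies (1). Further progress requires relating the responses to different classifiers.

**Theorem 3.2 (Disagreement ⇒ Induced risk).** *For all $h,g\in\mathcal H$, both $|\mathrm{IR}(h)-\mathrm{IR}(g)|$ and $d_{\rm TV}(\mathcal D(h),\mathcal D(g))$ are at most*

$$\kappa+\mathcal D(h)(E_{h,g})+\mathcal D(g)(E_{h,g})\ \le\ \kappa+2\delta(h,g)+\big(\sigma(h)+\sigma(g)\big)\sqrt{\delta(h,g)}.$$

The general upper bounds of Chen et al. (2023) contain combined-error terms that depend on labels after deployment. For rational subjects, this bound involves no labels.

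## 4 Learning from the Source Distribution

Let $\mathcal H$ have VC dimension at most $d$, let $n\ge d\ge1$, and put

$$r_n:=\sqrt{d\ln(en/d)/n}.$$

The learner can evaluate the weights $\omega_h$, as in Appendix E of Chen et al. (2023) and in Kirev et al. (2025). It also knows finite bounds $s(h)\ge\sigma(h)$, for example $s\equiv\rho$. It sees no data from any induced distribution.

### 4.1 Upper Bound

Round $s$ up to a positive multiple of $1/n$, and let $L=2d\ln(en/d)$. The learner uses $2n$ independent source samples.

1. Group the classifiers by their predictions on the first $n$ samples. Choose one with the smallest $s$ from each group, and call the chosen set $\mathcal G$.
2. For $g\in\mathcal G$, let $\bar\xi_g$ be the function $(\omega_g-1)\ell_g$ clipped to $[-B_g,B_g]$, where $B_g=s(g)\sqrt{n/L}$.
3. Return a minimizer $\hat h$ over $\mathcal G$ of

$$\mathrm{Score}(g)=\frac1n\sum_{i=n+1}^{2n}\big(\ell_g(Z_i)+\bar\xi_g(Z_i)\big)+3s(g)\sqrt{L/n}.$$

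Step 1 avoids the need for uniform convergence over $\{\omega_h\ell_h:h\in\mathcal H\}$, which the VC dimension of $\mathcal H$ does not control. Theorem 3.2 shows that this step loses little.

**Theorem 4.1 (Main theorem).** *For every response model, both of the following hold:*

$$\mathbb E\,\mathrm{Gap}(\hat h)\le\kappa+C\big(\sqrt{d/n}+s(h_T^*)\,r_n\big),\tag{2}$$

$$\mathbb E\,\mathrm{Gap}(\hat h)\le\big(s(h_S^*)+\sigma_T\big)\sqrt\varepsilon+C\big(\sqrt{d/n}+s(h_S^*)\,r_n\big).\tag{3}$$

By (2), the gap tends to zero for every rational population, and only the variance bound at $h_T^*$ matters. By (3) with $s=\sigma$, the same learner retains the guarantee (1) for arbitrary populations, up to sampling error. It does not need to know $\kappa$.

With bounded weights, the logarithm no longer grows with $n$.

**Theorem 4.2.** *Suppose $\kappa=0$ and $\omega_h\le M$ for all $h$. Let $\tilde h$ minimize the mean of $\omega_g\ell_g$ on the last $n$ samples over $g\in\mathcal G$. Then*

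$$\mathbb E\,\mathrm{Gap}(\tilde h)\le C\sqrt{Md\ln(eM)/n}.$$

### 4.2 Lower Bound

**Theorem 4.3.** *In each case below there is a family of covariate shift instances with a common class of VC dimension at most $d$, a common feature marginal and common weights. Every learner that knows these and receives $n$ source samples has, on some instance, an expected gap of at least:*

- *(a) $c\min\{1,\sqrt{d/n}+\rho\,r_n\}$, for strategic populations with $\sup_h\sigma(h)\le\rho$;*
- *(b) $c\min\{1,\sqrt{Md\ln(eM)/n}\}$, for strategic populations with all weights at most $M$, where $M\ge1$;*
- *(c) $\frac14\min\{\kappa_0,\rho\sqrt{\varepsilon/3},\frac13\}$, for threshold classifiers with optimal source error $\varepsilon\in(0,\frac13]$, $\sup_h\sigma(h)\le\rho$ and $\kappa\le\kappa_0$.*

Combining Theorem 4.1 with parts (a) and (c), the latter at $\varepsilon=1/3$, gives the rate.

**Corollary 4.4 (Minimax transferability).** *For $n\ge2d$, the minimax expected gap over instances with VC dimension at most $d$, weight variances at most $\rho^2$ and inconsistency at most $\kappa$ is, up to absolute constants,*

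$$\min\big\{1,\ \min\{\kappa,\rho\}+\sqrt{d/n}+\rho\,r_n\big\}.$$

If the target does not depend on $h$, importance weighting achieves $O((1+\rho)\sqrt{d/n})$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). The logarithm in $r_n$ is therefore caused by responsiveness. It appears already for thresholds on a line.

## 5 Strategic Response with Unknown Costs

We now suppose that the population is strategic and that the weights are unknown.

### 5.1 Without Deployment

**Theorem 5.1.** *For a strategic population and any $h,g\in\mathcal H$, let $E^\pm=E_{h,g}\cap\{y=\pm1\}$. Then*

$$\mathrm{IR}(h)-\mathrm{IR}(g)\le\mathrm{Err}_S(h)-\mathrm{Err}_S(g)+\sigma(h)\sqrt{\mathcal D_S(E^-)}+\sigma(g)\sqrt{\mathcal D_S(E^+)}.$$

*In particular,*

$$\mathrm{Gap}(h_S^*)\le\sqrt{(\sigma_S^2+\sigma_T^2)\,\delta(h_S^*,h_T^*)}-\big(\mathrm{Err}_S(h_T^*)-\varepsilon\big).\tag{4}$$

Errors shared by the two classifiers contribute to (1) but not to (4). The negative term in (4) can be exploited under the Bernstein condition (Tsybakov, 2004; Bartlett and Mendelson, 2006): for some $A>0$ and $a\in(0,1]$,

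$$\delta(h,h_S^*)\le A\big(\mathrm{Err}_S(h)-\varepsilon\big)^a\quad\text{for all }h\in\mathcal H.\tag{5}$$

This condition concerns the source alone. It holds with $a=1$ if $h_S^*$ is the Bayes classifier and $|\mathbb E[Y\mid X]|\ge1/A$.

**Corollary 5.2.** *For a strategic population satisfying (5),*

$$\mathrm{Gap}(h_S^*)\le\Big(1-\frac a2\Big)\Big(\frac a2\Big)^{\frac a{2-a}}\big(A(\sigma_S^2+\sigma_T^2)\big)^{\frac1{2-a}}.$$

*The exponent and the leading constant are optimal if $a<1$, and also if $a=1$ and $A\ge2$.*

For $a=1$ the bound is $A(\sigma_S^2+\sigma_T^2)/4$, which is quadratic where (1) is linear. The behavioral assumption cannot be dropped, because the extremal instances for Theorem 3.1 satisfy (5) with $A=a=1$.

### 5.2 With Deployments

Suppose that the learner knows $\mathcal D_S$ and that deploying $h\in\mathcal H$ reveals $\mathcal D(h)$. Let $J$ be the number of adaptive deployments needed to reach gap at most $\alpha$ with probability at least $1/2$. We take the worst case over classes of VC dimension at most $d$ and strategic populations with $\sup_h\sigma(h)\le\rho$.

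**Theorem 5.3.** *For $d\ge4$, $\rho\ge1$ and $0<\alpha\le1/4$,*

$$c_d(\rho/\alpha)^{2d-6}-1\le J\le(C\rho/\alpha)^{2d},$$

*where $c_d>0$ depends only on $d$. The upper bound is nonadaptive and holds for every population with $\kappa=0$ and the same variance bound.*

## 6 Conclusions and Future Directions

For arbitrary responses, a gap of order $\min\{1,\rho\sqrt\varepsilon\}$ can survive any amount of source data. For rational responses with known weights, the gap vanishes, and Corollary 4.4 gives the optimal rate at every level of inconsistency.

Our results are statistical, and the cover $\mathcal G$ can be exponentially large in $d$. Efficient algorithms for structured classes remain open, as does the exact exponent in Theorem 5.3. Responses driven by aggregate statistics, such as replicator dynamics, can have $\kappa>0$ and may admit better bounds that use their specific form.

## Appendix A: Proof of Results

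Since $\mathbb E_S\,\omega_h=1$, Cauchy–Schwarz gives, for bounded $f$,

$$|\mathbb E_{\mathcal D(h)}f-\mathbb E_Sf|\le\sigma(h)\sqrt{\mathrm{Var}_S f}.\tag{6}$$

Write $N=n/d$. We have $r_n\le1$ and $\ln(eN)\le(2/\sqrt e)\sqrt N$, so $r_n^2\le2\sqrt{d/n}$. We use the following standard facts, where the class has VC dimension at most $d$.

- **(F1)** The class has at most $(eN)^d$ prediction patterns on $n$ points. For fixed $h\in\mathcal H$, the supremum of $\delta(g,h)$ over all $g\in\mathcal H$ agreeing with $h$ on $n$ source samples has expectation at most $Cr_n^2$ (Blumer et al., 1989).
- **(F2)** The expected uniform deviation of empirical from true error is at most $C\sqrt{d/n}$. Without shift, the minimax expected excess error for a class of dimension $d$ is at least $c\sqrt{d/n}$, even with a known uniform marginal on a shattered set (Anthony and Bartlett, 1999, Chapters 4–5).
- **(F3)** For $\eta\in(0,1]$, a subset with pairwise disagreement greater than $\eta$ has at most $(C/\eta)^d$ elements (Haussler, 1995).
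- **(F4)** (Bernstein's inequality.) Consider $n$ i.i.d. variables with variance at most $v$, each within $b$ of its expectation. Their mean deviates by more than $\sqrt{2vL/n}+2bL/(3n)$ with probability at most $2e^{-L}$. Hence the expected maximum of $Q$ such absolute deviations is at most $C(\sqrt{v\ln(2Q)/n}+b\ln(2Q)/n)$.

### A.1 Proof of Proposition 2.2

Suppose that a rational subject has $Z_h,Z_g\notin E_{h,g}$. Then the options $(Z_h,h(X_h))$ and $(Z_g,g(X_g))$ are both available under both classifiers. Each ranks at least as high as the other, so they coincide. Coupling $\mathcal D(h)$ and $\mathcal D(g)$ through the same random subject proves the first claim.

For local weights, the two distributions coincide outside $E_{h,g}$ and can be coupled identically there. ∎

### A.2 Proof of Theorem 3.1

By (6), $\mathrm{IR}(h_S^*)\le\min\{1,\varepsilon+\sigma_S\sqrt{\varepsilon(1-\varepsilon)}\}$. With $p=\mathrm{Err}_S(h_T^*)\ge\varepsilon$, it also gives

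$$\mathrm{IR}(h_T^*)\ge\big(p-\sigma_T\sqrt{p(1-p)}\big)_+.$$

For $p>0$, the right side equals $p\,(1-\sigma_T\sqrt{1/p-1})_+$, which is nondecreasing in $p$. Replace $p$ by $\varepsilon$ and subtract.

For sharpness, let $X$ be uniform on $[0,1]$ and $Y\equiv+1$. Let $\mathcal H=\{h,g\}$, where $h$ rejects exactly $[0,\varepsilon]$ and $g$ rejects exactly $[0,\varepsilon+\Delta]$. Transferring mass $t$ uniformly between a set of measure $p$ and its complement produces weight variance $t^2/(p(1-p))$.

Let $\mathcal D(h)$ transfer as much mass into the error set of $h$ as its variance bound permits. Let $\mathcal D(g)$ transfer as much mass out of the error set of $g$ as its bound permits. Then $h_S^*=h$, and $\mathrm{IR}(h)-\mathrm{IR}(g)$ tends to the stated bound as $\Delta\downarrow0$. ∎

### A.3 Proof of Theorem 3.2

Fix a coupling and write $E=E_{h,g}$. Outside the three events

$$\{Z_h\in E\},\qquad\{Z_g\in E\},\qquad\{Z_h\ne Z_g,\ Z_h\notin E,\ Z_g\notin E\},$$

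we have both $Z_h=Z_g$ and $\ell_h(Z_h)=\ell_g(Z_g)$. A union bound, followed by the infimum over couplings, gives the first bound. Applying (6) to $\mathbb 1_E$ gives the second. ∎

### A.4 Proof of Theorem 4.1

Rounding $s$ changes the right sides of (2) and (3) by $O(1/n)$, which is absorbed in the constant.

Condition on the first $n$ samples, so that $\mathcal G$ is fixed. Let $\xi_g=(\omega_g-1)\ell_g$. Then

$$\mathrm{IR}(g)=\mathrm{Err}_S(g)+\mathbb E_S\xi_g,\qquad\mathbb E_S\xi_g^2\le s(g)^2.$$

Since $(|\xi|-B)_+\le\xi^2/(4B)$, clipping changes the expectation by at most $\frac14s(g)\sqrt{L/n}$. Apply (F4) with $v=s(g)^2$ and $b=2B_g$, and note that $\sqrt2+\frac43+\frac14<3$. The empirical mean of $\bar\xi_g$ is then within $3s(g)\sqrt{L/n}$ of $\mathbb E_S\xi_g$ for all $g\in\mathcal G$, except with probability at most

$$2(eN)^de^{-L}=2(eN)^{-d}\le d/n.$$

Let $u$ be the uniform deviation of the unweighted empirical errors on the last $n$ samples. Outside the exceptional event, every $g\in\mathcal G$ satisfies

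$$\mathrm{IR}(\hat h)-u\le\mathrm{Score}(\hat h)\le\mathrm{Score}(g)\le\mathrm{IR}(g)+u+6s(g)\sqrt{L/n}.$$

Fix $h\in\mathcal H$ and let $g$ represent its group, so that $\sigma(g)\le s(g)\le s(h)$. Taking expectations and using (F2),

$$\mathbb E\,\mathrm{IR}(\hat h)\le\mathbb E\,\mathrm{IR}(g)+C\big(\sqrt{d/n}+s(h)r_n\big).\tag{7}$$

By (F1) and Jensen's inequality, $\delta=\delta(g,h)$ satisfies $\mathbb E\delta\le C\sqrt{d/n}$ and $\mathbb E\sqrt\delta\le Cr_n$.

For $h=h_T^*$, Theorem 3.2 gives

$$\mathrm{IR}(g)\le\mathrm{IR}(h_T^*)+\kappa+2\delta+2s(h_T^*)\sqrt\delta.$$

Substituting in (7) proves (2).

For $h=h_S^*$, we have $\mathrm{Err}_S(g)\le\varepsilon+\delta$, so (6) gives

$$\mathrm{IR}(g)\le\varepsilon+\delta+s(h_S^*)(\sqrt\varepsilon+\sqrt\delta).$$

Section A.2 showed that $\mathrm{IR}(h_T^*)\ge\varepsilon-\sigma_T\sqrt\varepsilon$. Together with (7), these inequalities prove (3). ∎

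### A.5 Proof of Theorem 4.2

If $r_n^2\ge1/M$, then $N\le M\ln(eN)$. Hence $N\le4M^2$ and $N\le3M\ln(eM)$, so the claim is trivial.

Otherwise, put $\eta_j=2^{-j}/M$ and $\lambda_j=\ln(e/\eta_j)/N$ for $0\le j\le I$, where $I$ is chosen so that $r_n^2\le\eta_I<2r_n^2$. From $\eta_j\ge1/N$ and $\eta_I\le\min\{1,4/\sqrt N\}$ we obtain

$$\lambda_j\le r_n^2\le\eta_j,\qquad r_n^2\le C\lambda_I.\tag{8}$$

Let $f_g=\omega_g\ell_g\in[0,M]$. Theorem 3.2 gives $\mathbb E_S|\omega_g-\omega_{g'}|\le4M\delta(g,g')$. Therefore $\mathbb E_S|f_g-f_{g'}|\le5M\delta(g,g')$, and

$$\mathbb E_S(f_g-f_{g'})^2\le5M^2\delta(g,g'),\qquad\mathbb E_Sf_g^2\le M=M^2\eta_0.$$

Condition on $\mathcal G$. Let $\mathcal G_j$ be a maximal $\eta_j$-separated subset of $\mathcal G$, and put $\mathcal G_{I+1}=\mathcal G$. Link each member of $\mathcal G_{j+1}$ to a member of $\mathcal G_j$ within disagreement $\eta_j$. By (F1), (F3) and (8), there are at most $\exp(Cn\lambda_j)$ links at level $j$.

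By (F4) and $\lambda_j\le\eta_j$, the expected largest empirical deviation of $f_g-f_{g'}$ over these links is at most $CM\sqrt{\eta_j\lambda_j}$. The bound for $j=0$ also applies to the functions $f_g$ with $g\in\mathcal G_0$. Summing along the links, the expected uniform deviation over $\mathcal G$ is at most

$$CM\sum_{j=0}^I\sqrt{\eta_j\lambda_j}\le C\sqrt{M\ln(eM)/N}.$$

Finally, Theorem 3.2 and (F1) show that the representative of $h_T^*$ has expected gap at most $CMr_n^2$. By (8), this is at most $CM\sqrt{\eta_I\lambda_I}$, which is covered by the same sum. ∎

### A.6 Proof of Theorem 4.3

**A block construction.** Take an integer $K\ge16$ and parameters $m>0$ and $t,\gamma\in[0,\frac12]$ such that

$$dKm\le\tfrac12,\qquad16\gamma^2nm\le\ln K.\tag{9}$$

The feature space is $[d]\times\{0,\dots,K\}$. Each point $(i,j)$ with $j\ge1$ has mass $m$, and the points $(i,0)$ share the rest equally. For $\tau\in[K]^d$, the classifier $h_\tau$ accepts $(i,j)$ exactly when $j\ge\tau_i$. This class has VC dimension $d$.

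In each block $i$, a mass $t/d$ of the subjects at $(i,0)$ can move to $(i,j)$ at cost $j/K$. Nobody else can move. The mobile subjects choose $(i,\tau_i)$, so

$$\sigma(h_\tau)^2\le\frac{t^2}{dm}+2t^2\le\frac{2t^2}{dm},\qquad\omega_{h_\tau}\le1+\frac t{dm}.$$

For an unknown $\theta\in[K]^d$, the label is positive with probability $\frac12+\gamma$ at the points $(i,\theta_i)$, and with probability $\frac12$ elsewhere. Then

$$\mathrm{IR}(h_\tau)=\tfrac12-\gamma\sum_ih_\tau(i,\theta_i)\,\mathbb P_{\mathcal D(h_\tau)}\big(X=(i,\theta_i)\big).$$

The $i$th summand is $m+t/d$ if $\tau_i=\theta_i$, and is at most $m$ otherwise. Thus

$$\mathrm{Gap}(h_\tau)\ge\frac{\gamma t}{d}\,|\{i:\tau_i\ne\theta_i\}|.$$

Draw $\theta$ uniformly and condition on its coordinates other than $i$. The law of the sample has KL divergence at most $4\gamma^2nm$ from the law in which all labels in block $i$ are fair. By Fano's inequality, any learner identifies $\theta_i$ with probability at most

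$$\frac{4\gamma^2nm+\ln2}{\ln K}\le\frac12.$$

Its expected gap is therefore at least $\gamma t/2$.

**Part (a).** Choose

$$K=16\lceil\sqrt N\rceil,\qquad m=\frac{\ln(eN)}{80n},\qquad\gamma=\frac12,\qquad t=\min\Big\{\frac12,\ \rho\sqrt{dm/2}\Big\}.$$

Then $dKm\le0.4\ln(eN)/\sqrt N<\frac12$ and $4nm\le\ln K$, so (9) holds. Also $\sigma(h_\tau)\le\rho$. Since $dm=r_n^2/80$, the expected gap is at least $c\min\{1,\rho r_n\}$.

Immobile subjects give the lower bound $c\sqrt{d/n}$ by (F2). Take the harder of the two families.

**Part (b).** For $M<17$, use (F2). Otherwise, choose

$$K=\lfloor M\rfloor-1,\qquad m=\frac1{2dK},\qquad t=\frac12,\qquad\gamma=\min\Big\{\frac12,\sqrt{\frac{dK\ln K}{8n}}\Big\}.$$

Condition (9) holds, the weights are at most $K+1\le M$, and $\gamma t/2$ has the claimed order.

**Part (c).** Let $t=\min\{\kappa_0,\rho\sqrt{\varepsilon/3},\frac13\}$, and let $\theta\in\{\pm1\}^{2n}$ be unknown. Place the following on a line, from left to right:

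1. a home point of mass $1-2\varepsilon$ and label $-1$;
2. points $x_v$ for $v\in\{\pm1\}^{2n}$, sharing mass $\varepsilon$ equally, with fair labels;
3. points $(j,b)\in[2n]\times\{\pm1\}$, sharing mass $\varepsilon$ equally, with label $b\theta_j$.

Let $h_v$ be the threshold at $x_v$. Every $h_v$ has source error $\varepsilon$. Define $\mathcal D(h_v)$ by moving mass $t$ from home uniformly onto the points $(j,v_j)$. Any two induced distributions are within total variation $t$, so $\kappa\le t$. Moreover,

$$\sigma(h_v)^2=\frac{2t^2}\varepsilon+\frac{t^2}{1-2\varepsilon}\le\frac{3t^2}{\varepsilon}\le\rho^2,\qquad\mathrm{Gap}(h_v)=\frac t{2n}\,|\{j:v_j\ne\theta_j\}|.$$

For uniform $\theta$, the sample leaves at least $n$ coordinates unobserved. Each is guessed wrongly with probability $\frac12$, so the expected gap is at least $t/4$. ∎

### A.7 Proof of Theorem 5.1

For $k\in\{h,g\}$ and a set $F$ of feature–label pairs, define

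$$\phi_k=\ell_k(Z_k)-\ell_k(Z),\qquad W_k(F)=\mathbb 1[Z_k\ne Z]\big(\mathbb 1_F(Z)+\mathbb 1_F(Z_k)\big).$$

Every move goes from rejection to acceptance, so

$$W_k(F)=k(X_k)\mathbb 1_F(Z_k)-k(X)\mathbb 1_F(Z).$$

By (6), $\mathbb EW_k(F)\le\sigma(k)\sqrt{\mathcal D_S(F)}$. Since $\mathbb E\phi_k=\mathrm{IR}(k)-\mathrm{Err}_S(k)$, it suffices to prove that every subject satisfies

$$\phi_h-\phi_g\le W_h(E^-)+W_g(E^+).\tag{10}$$

In each of the following cases the left side is an integer at most $1$. We check that the right side is at least $1$ whenever the left side is.

- **Both classifiers accept $X$.** The subject does not move, and the left side is $0$.
- **Only $g$ accepts $X$.** Here $\phi_g=0$. If $\phi_h=1$, the subject moves under $h$ and was correctly rejected by it. Hence $Z\in E^-$ and $W_h(E^-)\ge1$.
- **Only $h$ accepts $X$.** Here $\phi_h=0$. If $\phi_g=-1$, the subject moves under $g$ and was wrongly rejected by it. Hence $Z\in E^+$ and $W_g(E^+)\ge1$.
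- **Both reject $X$.** The left side is $\ell_h(Z_h)-\ell_g(Z_g)$. If it equals $1$, then by Section A.1 one of $Z_h,Z_g$ lies in $E_{h,g}$, which does not contain $Z$. If $Z_h$ does, the subject moved and was wrongly accepted, so $Z_h\in E^-$. If $Z_g$ does, the subject moved and was correctly accepted, so $Z_g\in E^+$.

This proves (10). Inequality (4) follows from Cauchy–Schwarz and $\mathcal D_S(E^-)+\mathcal D_S(E^+)=\delta(h,g)$. ∎

### A.8 Proof of Corollary 5.2

Put $b=\sqrt{A(\sigma_S^2+\sigma_T^2)}$. By (4) and (5), the gap is at most $\max_{\Delta\ge0}(b\Delta^{a/2}-\Delta)$. The maximizer is $\Delta=(ab/2)^{2/(2-a)}$, which gives the stated value.

For sharpness, let $\Delta\downarrow0$ and set $\delta=A\Delta^a$ and $\lambda=2\Delta/(a\delta)$. In the stated parameter ranges, eventually $\Delta<\delta<\frac12$ and $\lambda\le1$. Take four points, all labeled $-1$, and $\mathcal H=\{h,g\}$:

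| Point | Source mass | $h$ | $g$ |
|---|---|---|---|
| $x_0$ | $3/4-\delta$ | $-1$ | $-1$ |
| $x_1$ | $(\delta-\Delta)/2$ | $+1$ | $-1$ |
| $x_2$ | $(\delta+\Delta)/2$ | $-1$ | $+1$ |
| $x_3$ | $1/4$ | $+1$ | $+1$ |

Then $h_S^*=h$ and (5) holds. Give a mass $\lambda(\delta-\Delta)/2$ of the subjects at $x_0$ the single alternative $x_1$. Give a fraction $\lambda$ of those at $x_2$ the single alternative $x_3$.

Nobody moves under $g$, and all these subjects move under $h$. Consequently $h_T^*=g$, $\sigma_T=0$, and

$$\mathrm{Gap}(h)=\lambda\delta-\Delta=(2/a-1)\Delta,\qquad A\sigma_S^2=A\lambda^2\delta\,(1+O(\delta))\sim(2/a)^2\Delta^{2-a}.$$

Substituting shows that the ratio of the bound to the gap tends to $1$. ∎

### A.9 Proof of Theorem 5.3

**Upper bound.** Deploy a maximal $\eta$-separated subset of $\mathcal H$, where $\eta=\alpha^2/(16\rho^2)$. Its size is bounded by (F3). By Theorem 3.2, its best member has gap at most $2\eta+2\rho\sqrt\eta\le\alpha$.

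**Lower bound.** We use a lattice so that each subject responds differently to every classifier. A random coloring then reduces the VC dimension without changing this property.

For a large integer $K$, set

$$r=d^2,\qquad k=(d-3)(r+2),\qquad q=K^r,$$

$$U=[(k+1)K]^k,\qquad T=\{-2k(k+1)K^2,\dots,-1\}.$$

The source puts mass $\frac12$ on a home point with label $-1$. The remaining mass is uniform on the features $(u,t,j,z)\in U\times T\times[q]\times\{\pm1\}$, and such a point has label $z$.

Draw independent uniform colors $\chi(w,u)\in[q]$ for $w\in[K]^k$ and $u\in U$. The classifier $h_w$ rejects home and accepts $(u,t,j,z)$ exactly when

$$t=-2\langle w,u\rangle\quad\text{and}\quad j=\chi(w,u).$$

*VC dimension.* Suppose that $d+1$ points are shattered. Some classifier accepts them all, and no classifier depends on $z$, so their $u$-coordinates are distinct. Each of their $\binom{d+1}2$ subsets of size $d-1$ must be accepted by a different classifier.

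A given $h_w$ accepts a given such subset with probability at most $q^{-(d-1)}$, and these events are independent for different $w$. There are $K^k$ classifiers and $O_d(K^{k+r+2})$ points. The probability that some $d+1$ points are shattered is therefore at most

$$\Big[O_d(K^{k+r+2})\,\big(K^{k-r(d-1)}\big)^{d/2}\Big]^{d+1}=\Big[O_d\big(K^{-d^2-d-4}\big)\Big]^{d+1}.$$

This is below $1$ for $K\ge K_0(d)$. Fix a coloring for which the VC dimension is at most $d$.

*Responses.* Let $w^*\in[K]^k$ be unknown. A mass $2\alpha$ of the subjects at home can move, and nobody else can. Each mobile subject has a private uniform vector $v\in[kK]^k$. The subject can reach the points with $u=v+w^*$ and $z=+1$, and the points with $u\ne v+w^*$ and $z=-1$.

The cost of moving is a strictly increasing function of $t+\|u-v\|^2$ with values in $(0,2)$, so acceptance is always worth its cost. On the points accepted by $h_w$,

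$$t+\|u-v\|^2=\|u-v-w\|^2-\|w\|^2-2\langle w,v\rangle.$$

The unique best response therefore has $u=v+w\in U$. Its label is positive exactly when $w=w^*$. The immobile subjects contribute error $\frac14$ under every classifier, so

$$\mathrm{IR}(h_w)=\tfrac14+2\alpha\,\mathbb 1[w\ne w^*].$$

*Variance.* The movers spread uniformly over $(kK)^k$ points, each of source mass $1/(4|U||T|q)$. Hence

$$\sigma(h_w)^2=(2\alpha)^2\big(2+4(1+1/k)^k|T|q\big)\le C_d\,\alpha^2K^{r+2}.$$

Choose the largest integer $K$ for which the last expression is at most $\rho^2$. If $K<K_0(d)$, the claimed lower bound is trivial for small enough $c_d$. Otherwise, the number of classifiers is

$$K^k=(K^{r+2})^{d-3}\ge2c_d(\rho/\alpha)^{2d-6}.$$

*Search.* The source does not depend on $w^*$. For each $w$, the distribution $\mathcal D(h_w)$ is the same for all $w^*\ne w$. Fix the learner's randomness and run it with these default answers. It deploys at most $J$ classifiers and outputs one more.

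If $w^*$ is not among these $J+1$ indices, the true run is identical and ends with gap $2\alpha$. For uniform $w^*$, the success probability is thus at most $(J+1)/K^k$. Success with probability $\frac12$ requires $J+1\ge K^k/2$, which proves the claim. ∎
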